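# When Does the Iterated Wasserstein Transform Follow the Ricci Flow? The Gaussian ℓ² Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein transform updates the distances in a dataset and leaves its probability measure unchanged. We study order $\varepsilon^{-2}$ iterations of the $\ell^2$ transform with a Gaussian kernel of width $\varepsilon$, on a closed manifold or on any sufficiently dense finite subset. Fix a smooth positive measure $\alpha$ and a smooth path of Riemannian metrics starting at the initial one. We prove that some relative perturbation of $\alpha$ of size $O(\varepsilon^2)$ makes the iterates follow the path at small distances if and only if the path solves the Ricci flow in a gauge determined by $\alpha$. With a square-root density normalization, this equation is Perelman's gradient flow. Consequently, every smooth Ricci flow on a closed manifold is followed, up to diffeomorphisms, by exact orbits of the transform for suitably chosen measures. For a Baire-generic $\alpha$, no such perturbation follows any smooth path.

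## 1. Introduction

Optimal transport detects Ricci curvature. Ollivier (2009) showed that the Wasserstein distance between two small balls differs from the distance between their centers by a curvature term, and he proposed evolving the metric accordingly. Transport along the heat flow characterizes super Ricci flows (McCann & Topping, 2010) and leads to synthetic notions of Ricci flow (Erbar et al., 2025).

The Wasserstein transform (WT) of Mémoli et al. (2019) replaces the distance between two data points by the Wasserstein distance between their neighborhoods. It extends mean shift (MS) to metric spaces. Its authors asked how the iterated WT is connected with Ricci and gradient flows, and the expanded version of their paper (Jin et al.) uses Ricci flow as geometric intuition. The comparisons with smooth geometry that we know of concern a single step. Ollivier's curvature is consistent on point clouds (García Trillos & Weber, 2023). A transform built from the heat kernel is tangent to Ricci flow (Gigli & Mantegazza, 2014), but in general departs from it at second order (Gang, 2026).

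Reaching a positive time takes order $\varepsilon^{-2}$ steps, during which the WT keeps its measure fixed. The density of that measure then formally obeys a backward heat equation, and each step can amplify an error by a constant factor. The same ill-posed equation appears for MS (Craig et al., 2022) and for self-attention, where Bruno et al. (2025) prove consistency with it.

We answer the question for the $\ell^2$-WT with Gaussian localization on closed manifolds, for measures close to a smooth one. Theorem 4.1 says that the smooth paths of metrics which can be followed are exactly the solutions of a fixed-measure Ricci flow. The measure is chosen once, before the first step, and the iteration is never corrected afterwards. Every smooth Ricci flow on a closed manifold is obtained in this way (Theorem 4.2), although a generic smooth measure yields no smooth path (Theorem 4.3). This is the discrete counterpart of an observation of Perelman (2002, §1.1): his fixed-measure gradient flow need not exist, and when it does it is Ricci flow up to diffeomorphisms.

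The proof borrows three classical ideas: the gauge fixing of DeTurck (1983), the high-order approximate solutions of Strang (1964), and the Lyapunov–Perron device of solving unstable directions backward in time. Here the gauge is a mean shift, and it carries all of the instability. The main work is to show that its feedback on the metric is weak enough for a fixed point argument.

## 2. Optimal Transport Concepts

A *cost* on a compact space $X$ is a continuous symmetric function $c:X\times X\to\mathbb R$. We write
$$\mathcal T_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi ,$$
where $\Pi(\mu,\nu)$ is the set of couplings. Thus $d_{W,2}^2=\mathcal T_{d^2}$. Couplings can be glued, and couplings of pushforwards can be lifted. Moreover $\mathcal T_c(\mu,\nu)$ is continuous under uniform convergence of $c$ and weak convergence of $\mu,\nu$ (Villani, 2008).

**Remark 2.1 (Talagrand's inequality).** Let $m=e^{-V}d\xi$ be a probability measure on a Euclidean ball with $\nabla^2V\ge 1/(2\varepsilon^2)$. Then $d_{W,2}^2(\mu,m)\le4\varepsilon^2\,\mathrm{KL}(\mu|m)$ (Otto & Villani, 2000). Hence $d_{W,2}(\mu,m)\le2\varepsilon\|d\mu/dm-1\|_\infty$.

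From now on $M$ is a closed connected $n$-manifold.

**Definition 1.** A *smooth cost* on $M$ is a $C^\infty$ cost that vanishes on the diagonal, is positive off it, and has nondegenerate Hessian transversally to it.

Near the diagonal, describe a pair $(p,q)$ by its midpoint and the vector $v$ from $p$ to $q$. Symmetric functions are even in $v$. A smooth cost therefore *induces* a Riemannian metric $g$ with $c(p,q)=|pq|^2+O(|pq|^4)$, where $|pq|:=d_g(p,q)$.

## 3. The Iterated Wasserstein Transform

### 3.1. Gaussian Localization

Fix $\theta\in[0,1)$ and $\varepsilon>0$, and put $\tau:=\varepsilon^2/2$. Given a cost $c$ and a probability measure $\alpha$ on $X$, define probability measures $m_x$ by
$$\varrho(y):=\int e^{-c(y,z)/2\varepsilon^2}\alpha(dz),\qquad m_x(dy)\propto e^{-c(x,y)/2\varepsilon^2}\varrho(y)^{-\theta}\alpha(dy).\tag{1}$$

**Definition 2.** Let $\mathbf W(c,\alpha)(x,y):=\mathcal T_c(m_x,m_y)$. The *iterated WT* of $(X,d_0,\alpha)$ is the sequence of pseudometrics given by $d_{k+1}^2=\mathbf W(d_k^2,\alpha)$.

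For $\theta=0$ this is the $\ell^2$ kernel localization transform of Jin et al., with the Gaussian kernel. For $\theta>0$ the localization operator includes the density normalization of Coifman & Lafon (2006).

### 3.2. Ricci Flow with a Fixed Measure

Let $\alpha$ be a smooth positive probability measure on $M$ and let $\kappa:=2(1-\theta)$. Consider
$$\partial_tg=-2(\mathrm{Ric}+\kappa\nabla^2f),\qquad\text{where } e^{-f}\mathrm{vol}_{g(t)}=\alpha.\tag{2}$$
For $\theta=1/2$ this is Perelman's gradient flow of $\int(\mathrm{scal}+|\nabla f|^2)\,d\alpha$.

**Remark 3.1 (The measure is a gauge).** Let $\tilde g$ be a Ricci flow, and let $\rho>0$ be a probability density solving
$$\partial_t\rho=-\kappa\Delta\rho+\mathrm{scal}\cdot\rho.\tag{3}$$
Pull back by the flow of $\kappa\nabla\log\rho$. Then $\rho\,\mathrm{vol}_{\tilde g}$ becomes constant in time and $\tilde g$ becomes a solution of (2). Reversing this computation shows that every solution of (2) arises in this way.

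**Remark 3.2 (The instability of mean shift).** Linearize MS with the weights (1) at a constant density in flat space. A mode of frequency $\sqrt s/\varepsilon$ is multiplied at each step by $1+se^{-s/2}(1-\theta e^{-s/2})>1$. Consistency to a high order in $\varepsilon$ is therefore not enough to give convergence.

## 4. Convergence Under Perturbations of α

**Setup and assumptions.** Let $d_0$ be a continuous metric on $M$ whose square agrees near the diagonal with a smooth cost, inducing $g_0$. Examples are a geodesic distance and the Euclidean distance on an embedded submanifold. Let $\alpha$ be a smooth positive probability measure on $M$.

Let $N$ be a sufficiently large integer, depending only on $n$. For each $\varepsilon$, let $X_\varepsilon$ be either $M$ or a finite $\varepsilon^{2N}$-dense subset of $(M,g_0)$, with a Borel nearest point map $\sigma:M\to X_\varepsilon$. An *$\varepsilon^2$-perturbation* of $\alpha$ is a family of probability measures
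$$\alpha_\varepsilon=\sigma_\#(\rho_\varepsilon\alpha),\qquad\|\rho_\varepsilon-1\|_\infty=O(\varepsilon^2).$$

**Definition 3.** The iterated WT of $(X_\varepsilon,d_0,\alpha_\varepsilon)$ *follows* a path of metrics $g(t)$, $0\le t\le t_*$, if there is $C$ such that
$$|d_k^2-d_{g(t)}^2|\le C(\varepsilon^2+d_{g(t)}^2)^2\quad\text{and}\quad d_k^2\ge C^{-1}d_{g(t)}^2-C\varepsilon^4\tag{4}$$
on $X_\varepsilon\times X_\varepsilon$, for all small $\varepsilon$ and all $t=k\tau\le t_*$.

Estimate (4) also recovers the global geometry. Join the pairs with $d_k\le\varepsilon$ by edges of length $d_k+\varepsilon^{3/2}$. On these edges $|d_k-d_{g(t)}|=O(\varepsilon^2)$, so the shortest path distance is $d_{g(t)}+O(\sqrt\varepsilon)$.

**Theorem 4.1 (The paths followed by the WT).** *Under the assumptions above, let $g(t)$, $0\le t\le t_*$, be a smooth path of Riemannian metrics with $g(0)=g_0$ and $0<t_*<\infty$. The following are equivalent.*

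*(a) The pair $(g,\alpha)$ solves (2).*

*(b) For some $\varepsilon^2$-perturbation $\alpha_\varepsilon$ of $\alpha$, the iterated WT of $(X_\varepsilon,d_0,\alpha_\varepsilon)$ follows $g$.*

We draw two consequences, under the same assumptions on $d_0$ and $X_\varepsilon$.

**Theorem 4.2 (Every Ricci flow occurs).** *Suppose that the Ricci flow $\tilde g$ starting at $g_0$ is smooth on $[0,t_*]$. Then there are fully supported probability measures $\alpha_\varepsilon$ on $X_\varepsilon$, and diffeomorphisms $\Psi_t$ independent of $\varepsilon$, such that the iterated WT follows $\Psi_t^*\tilde g(t)$.*

*Proof.* Solve (3) backward from any smooth positive probability density at time $t_*$. Then apply Remark 3.1 and Theorem 4.1. ∎

**Theorem 4.3 (Generic measures fail).** *For $\alpha$ in a residual set of smooth positive probability measures, no $\varepsilon^2$-perturbation of $\alpha$ makes the iterated WT follow a smooth path on any interval $[0,t_*]$.*

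*Proof.* By (4), such a path starts at $g_0$. Apply Theorem 4.1, Remark 3.1 and uniqueness of Ricci flow (Hamilton, 1982). They show that, for some integer $j$, the density of $\alpha$ is in the range of the solution operator $\rho(1/j)\mapsto\rho(0)$ of (3).

Restrict this operator to smooth functions of integral zero. It is bounded from $L^2$ to every $C^m$. If its range were not meagre, the open mapping theorem would give $\|\rho\|_{C^{m+1}}\le C\|\rho\|_{C^m}$ for some $m$ and all such $\rho$, which is false. So the possible densities lie in countably many translates of meagre sets. ∎

## 5. The Proof of Theorem 4.1

### 5.1. Transport Between Localized Measures

Let $c$ be a smooth cost inducing $g$, let $\nu$ be a smooth positive measure, and let $m_p\propto e^{-c(p,\cdot)/2\varepsilon^2}\nu$. Write $\xi=\exp_p^{-1}z$, cut off away from $p$. The mass of $m_p$ outside $|\xi|\le\varepsilon^{9/10}$ is smaller than every power of $\varepsilon$. We discard such tails without comment.

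By Laplace's method, $\xi$ has mean $2\tau\nabla\log(d\nu/d\mathrm{vol})+O(\tau^2)$ and second moment $2\tau I+O(\tau^2)$. For smooth $\varphi$,
$$\int\varphi\,dm_p=\varphi(p)+\tau L\varphi(p)+O(\tau^2),\qquad L:=\Delta+2\nabla\log\tfrac{d\nu}{d\mathrm{vol}}\cdot\nabla.\tag{5}$$
In (1) we have $\nu\propto\varrho^{-\theta}\alpha$, and $(2\pi\varepsilon^2)^{-n/2}\varrho$ has an expansion in $\tau$ beginning with $e^{-f}$. To leading order, then, $L=\Delta-\kappa\nabla f\cdot\nabla$.

**Lemma 5.1.** *Fix $\ell$. There is $\bar r>0$ such that, for $|pq|\le\bar r$ and small $\varepsilon$, there are a polynomial $\varphi_{pq}=\sum_{j\ge1}\varphi_j\cdot\xi^{\otimes j}$, a function $\psi$ near $q$, and a diffeomorphism $T$ between neighborhoods of $p$ and $q$ of fixed size, with the following properties. They are smooth in $(p,q,\tau)$ up to $\tau=0$, where $\varphi_1=\nabla_1c$. When $p=q$, we have $\varphi_{pq}=0$ and $T=\mathrm{id}$. Furthermore:*

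*(i) The gap $c(z,w)-\varphi_{pq}(z)-\psi(w)$ lies between two positive multiples of $d_g(w,Tz)^2$.*

*(ii) $T_\#m_p-m_q$ has total variation $O(\varepsilon^\ell)$, and $\psi-\varphi_{qp}$ is constant up to $O(\varepsilon^\ell)$ outside the tails.*

*(iii) If $\chi(z,w)$ is smooth, possibly tensor valued, and vanishes to second order on the diagonal, then*
$$\chi(z,Tz)=\chi(p,q)+\gamma\cdot\xi+O\big(|pq|^2(\varepsilon^2+|\xi|^2)\big),$$
*where $\gamma=O(|pq|^2)$ is independent of $z$. For $\chi=c$ one has $\gamma=O(|pq|^4)$. The same holds for $T^{-1}$.*

*(iv) Up to $O(\varepsilon^\ell)$,*
$$\mathcal T_c(m_p,m_q)=\int c(z,Tz)\,dm_p=\int\varphi_{pq}\,dm_p+\int\psi\,dm_q=c+\tau\mathcal R_1+\tau^2\mathcal R_2+\cdots.$$
*The $\mathcal R_j$ are smooth, symmetric and zero on the diagonal.*

*All these objects depend smoothly on $(c,\nu)$, and the bounds are uniform on compact families.*

*Proof.* Let $\mathsf C=-\nabla_1\nabla_2c(p,q):T_qM\to T_pM$, and let $\mathsf P$ be parallel transport from $p$ to $q$. Let $\mathsf O:T_pM\to T_qM$ be the isometry for which $\mathsf{CO}$ is symmetric and positive.

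The matrix $\mathsf{CP}$ is close to $2I$ and symmetric up to $O(|pq|^3)$. For $c=d_g^2$ this is the Jacobi field expansion of $2(d\exp_p)^{-1}$, and a quartic term in $c$ contributes its Hessian in $v$. Hence $\mathsf O=\mathsf P+O(|pq|^3)$.

In normal coordinates $m_p\propto\exp(-U_p/\varepsilon^2-V_p)\,d\xi$, with $U_p=|\xi|^2/2+O(|\xi|^4)$. Given a polynomial $\varphi$ with small coefficients, define $T$ by $\partial_1c(z,Tz)=d\varphi(z)$. We seek $\varphi$ such that
$$U_q(T\xi)-U_p(\xi)+\varepsilon^2\big[V_q(T\xi)-V_p(\xi)-\log|\det DT|\big]\tag{6}$$
is independent of $\xi$ up to a prescribed power of $|\xi|+\varepsilon$.

Give $\xi$ weight one and $\varepsilon^2$ weight two, and let $\varphi^{(i)}$ be the part of $\varphi$ of weight $i$. Take $\varphi^{(1)}=\nabla_1c\cdot\xi$. Choose $\varphi^{(2)}$ so that the linear part of $T$ is $\mathsf O$, which is possible because $\mathsf{CO}$ is symmetric. For $i\ge3$, the weight $i$ part of (6) is
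$$-\langle\xi,(\mathsf{CO})^{-1}\nabla\varphi^{(i)}\rangle+\varepsilon^2\operatorname{tr}\big((\mathsf{CO})^{-1}\nabla^2\varphi^{(i)}\big)+\text{known terms}.$$
The first operator is invertible on homogeneous polynomials of positive degree, and the second lowers the degree. So $\varphi^{(i)}$ exists and is unique modulo constants. It depends smoothly on the data and vanishes when $p=q$.

Define $\psi(Tz)=c(z,Tz)-\varphi(z)$. The function $z\mapsto c(z,w)-\varphi(z)$ is uniformly convex with critical point $T^{-1}w$, which gives (i). Stopping at a large weight in (6) gives the first part of (ii). The pair $(\psi,T^{-1})$ solves the same formal problem with $p$ and $q$ exchanged, so uniqueness gives the second part.

The function $\chi(z,Tz)$ is smooth in $(p,q,\xi,\tau)$ and vanishes to second order on $p=q$. Taylor's formula in $(\xi,\tau)$ gives (iii). For $\chi=c$ we get $\gamma=\nabla_1c+\nabla_2c\circ\mathsf O$. This is $O(|pq|^4)$, because $\mathsf O=\mathsf P+O(|pq|^3)$ and $\nabla_1+\nabla_2\circ\mathsf P$ is tangent to the diagonal and annihilates $d_g^2$.

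Finally, (iv) follows from (i), (ii) and Laplace's method. The coefficients inherit their symmetry and vanishing from $\mathcal T_c(m_p,m_q)$. ∎

**The first coefficient.** Expanding $c(z,Tz)$ to second order gives
$$\mathcal R_1=L_pc+L_qc-2\operatorname{tr}(\mathsf{CO})=\mathcal Lc+\mathcal Q,$$
where
$$\mathcal L:=L_p+L_q+2\sum_i\nabla_1\nabla_2(e_i,\mathsf Pe_i),\qquad\mathcal Q:=2\operatorname{tr}(\mathsf{CP}-\mathsf{CO}).$$

The operator $\mathcal L$ is the generator of parallel coupling. Locally it is the sum of the squares of the fields $(e_i,\mathsf Pe_i)$ plus a vector field, and all of these fields are tangent to the diagonal. Hence it preserves vanishing to order $m$ on the diagonal. It acts on the leading coefficient, a symmetric $m$-tensor, as an operator $\mathcal L_m=\Delta+$ lower order terms.

The term $\mathcal Q$ is a smooth function of $\mathsf{CP}$ that vanishes, with its gradient, on symmetric matrices. Thus $\mathcal Q=O(|pq|^6)$. Also, a change of $c$ of order $|pq|^m$, with $m\ge4$, changes $\mathcal Q$ by $O(|pq|^{m+1})$.

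The first and second variation formulas for $d_g^2$ now give, for $L=\Delta-\kappa\nabla f\cdot\nabla$,
$$\mathcal R_1=-2(\mathrm{Ric}+\kappa\nabla^2f)(v,v)+O(|pq|^4).\tag{7}$$

### 5.2. Proof That (b) Implies (a)

Let $c_t$ be a smooth family of smooth costs inducing $g(t)$, and let $\bar m_x$ be the measures (1) for $(c_t,\alpha)$. By (4), the measures $m_x$ at step $k=t/\tau$ have tails that can be discarded. Moreover $|d_k^2-c_t|=O(\varepsilon^{3.6})$ within distance $\varepsilon^{9/10}$.

Thus $m_x$ is the image under $\sigma$ of a measure with density $1+O(\varepsilon^{1.6})$ relative to $\bar m_x$. Remark 2.1 gives
$$d_{W,2}(m_x,\bar m_x)=o(\tau).\tag{8}$$
Put $\mathsf S_t=\partial_tg+2(\mathrm{Ric}+\kappa\nabla^2f)$ and fix $t_0<t_*$. We show that $\mathsf S_{t_0}=0$.

*The inequality $\mathsf S_{t_0}\ge0$.* We use a form of the duality between transport and gradient estimates (Kuwada, 2010). Let $\varphi_t,\psi_t$ solve $\partial_t=\Delta-\kappa\nabla f\cdot\nabla$, starting at time $t_0$ from a smooth $\varphi$ and from $|\nabla\varphi|^2$. For small fixed $s>0$ we claim that, as $\varepsilon\to0$,
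$$2s(\varphi_t(x)-\varphi_t(y))-s^2\psi_t(x)\le d_k^2(x,y)+Cs^3+o(1).$$
At time $t_0$ the left side is at most both $|xy|^2+Cs|xy|^2$ and $Cs|xy|$. The claim then follows from the first half of (4) when $|xy|\le C's$, and from the second half otherwise. It propagates under every coupling, by (5) and (8).

Let $\varepsilon\to0$, take $y=\exp_x(-s\nabla\varphi_t)$, and let $s\to0$. This gives $|\nabla\varphi_t|^2\le\psi_t$, with equality at $t_0$. Differentiating and using Bochner's formula,
$$\mathsf S_{t_0}(\nabla\varphi,\nabla\varphi)+2|\nabla^2\varphi|^2\ge0.$$
At any given point we may prescribe $\nabla\varphi$ and take $\nabla^2\varphi=0$.

*The inequality $\mathsf S_{t_0}\le0$.* Choose a smooth symmetric function $\mathsf s=\mathsf S_{t_0}(v,v)+O(|pq|^4)$. For $0<\gamma<1$ put
$$U_t=c_t+(t-t_0)(\gamma c_t-\mathsf s)+\Lambda e^{\lambda(t-t_0)}c_t^2 .$$
By (4), $d_k^2\le U_{t_0}+o(1)$ at time $t_0$ if $\Lambda\ge1$ is large.

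Couple $\bar m_p$ and $\bar m_q$ by $T$ if $|pq|\le\bar r$, and independently otherwise. By (7) and Lemma 5.1(iii),
$$\int U_t\,d\pi-U_{t+\tau}\le\tau\Big[(C(t-t_0)-\gamma)c_t+\Lambda e^{\lambda(t-t_0)}(C-\lambda)c_t^2\Big]+o(\tau).$$
The right side is at most $o(\tau)$ if $\lambda\ge C$ and $t-t_0\le\gamma/C$. By (8), $d_k^2\le U_t+o(1)$ on this interval. Let $\varepsilon\to0$ in (4) and compare quadratic terms to obtain $\mathsf S_{t_0}\le\gamma g(t)$. Finally let $\gamma\to0$. ∎

For the rest of the proof we assume (a).

### 5.3. An Approximate Orbit

**Lemma 5.2.** *There are smooth costs $\bar c_t=\sum_{j<N}\tau^jc^j_t$ and a time-independent probability measure $\bar\alpha\propto(1+\sum_{1\le j<N}\tau^ja^j)\alpha$, with smooth coefficients, such that $c_t^0$ induces $g(t)$, $\bar c_0=d_0^2$ near the diagonal, and*
$$\mathbf W(\bar c_t,\bar\alpha)=\bar c_{t+\tau}+O\big(\varepsilon^2(\varepsilon^2+|pq|^2)^N\big)\qquad\text{for }|pq|\le\bar r.\tag{9}$$

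*Proof.* Start with any $c^0_t$ that has the required metric and initial value. By Lemma 5.1(iv), the error in (9) expands as $\sum_{j\ge0}\tau^{j+1}\mathcal E_j$. Each $\mathcal E_j$ is symmetric and zero on the diagonal.

We have $\mathcal E_0=\mathcal R_1[c^0,\alpha]-\partial_tc^0$, which is $O(|pq|^4)$ by (2) and (7). For $j\ge1$, $\mathcal E_j$ is the linearization of this expression in the direction $(c^j,a^j)$, plus terms involving lower indices. For $j=0,\dots,N-1$ in turn, we remove the leading Taylor term $P\cdot v^{\otimes m}$ of $\mathcal E_j$ until $m\ge2N$. By symmetry, $m$ is even.

If $m\ge4$, solve $(\partial_t-\mathcal L_m)Q=P$ with $Q(0)=0$. Add $Q\cdot v^{\otimes m}$, cut off away from the diagonal, to $c^j$. By the properties of $\mathcal L$ and $\mathcal Q$, this removes the term.

If $m=2$, then $j\ge1$. Let $\mathcal S'(h,a)$ be the linearization of the right side of (2) under the variations $h$ of $g$ and $a\alpha$ of $\alpha$. We must solve $\partial_th-\mathcal S'(h,a)=P$ with $h(0)=0$ and with $a$ independent of time.

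The variation of $f$ is $\frac12\operatorname{tr}h-a$. With the standard linearization of the Ricci tensor, this gives
$$\mathcal S'(h,a)=\mathcal Ph+\mathrm{Lie}_{\,\mathcal Yh+\kappa\nabla a}\,g,$$
where $\mathcal P=\Delta+$ lower order terms and $\mathcal Y$ has order one. Solve successively
$$\begin{aligned}
\partial_t\tilde h-\mathcal P\tilde h&=P,&\tilde h(0)&=0,\\
\partial_t\tilde a+\operatorname{div}_\alpha(\mathcal Y\tilde h+\kappa\nabla\tilde a)&=0,&\tilde a(t_*)&=0,\\
\partial_tZ&=\mathcal Y\tilde h+\kappa\nabla\tilde a,&Z(0)&=0.
\end{aligned}$$
The second problem is well posed because $\kappa>0$ and its datum is terminal.

Diffeomorphism invariance gives $\mathcal S'(\mathrm{Lie}_Zg,\operatorname{div}_\alpha Z)=\mathrm{Lie}_Z\partial_tg$. Hence $h=\tilde h+\mathrm{Lie}_Zg$ and $a=\tilde a+\operatorname{div}_\alpha Z$ solve the equation, and $\partial_ta=0$. Add $h(v,v)$ to $c^j$ and set $a^j=a$. ∎

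**Notation.** Let $K=\lfloor t_*/\tau\rfloor$. We now write $\bar c_k$ for $\bar c_{k\tau}$ and $g_k$ for the metric it induces. At step $k$, distances, norms and $\nabla$ refer to $g_k$, while $\bar m_p$ and $\bar\varrho$ are given by (1) for $(\bar c_k,\bar\alpha)$.

Divergences, adjoints, kernels and the $L^2$ norm $\|\cdot\|$ refer to $\bar\alpha$. Since $g_{k+1}-g_k=O(\varepsilon^2)$ in $C^\infty$, norms change by a factor $1+O(\varepsilon^2)$ per step. For a sequence $b=(b_k)$, put $[b]^2:=\varepsilon^2\sum_k\|b_k\|^2$.

### 5.4. Mean Shift Backward in Time

Let $H_k$ and $E_k$ denote $e^{-\tau\nabla^*\nabla}$ on functions and on 2-tensors, respectively. On vector fields define
$$A_k\zeta:=\varepsilon\nabla(H_k-\theta H_k^2)(-\varepsilon\operatorname{div}\zeta).$$
This operator is self-adjoint and nonnegative. It will turn out to be the linearized mean shift.

Given bounded vector fields $b_0,\dots,b_{K-1}$, solve
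$$\zeta_{k+1}=\zeta_k+A_k\zeta_k+b_k,\qquad\zeta_K=0,\tag{10}$$
$$S_{k+1}=(1-\varepsilon)E_kS_k+\varepsilon\nabla A_k\zeta_k,\qquad S_0=0.\tag{11}$$
Put $a_k:=-\varepsilon\operatorname{div}\zeta_k$, a distribution. For a large fixed $J$, put
$$F_k:=\sum_{i=1}^J\Big(|(\varepsilon\nabla)^iH_ka_k|+|(\varepsilon\nabla)^iH_k^2a_k|\Big).$$

Call a kernel $\mathcal K(p,z)$ *Gaussian* if, for every $\ell$, it equals $\varepsilon^{-n}e^{-|pz|^2/2\varepsilon^2}Q(p,\xi/\varepsilon)$ near the diagonal and zero away from it, up to $O(\varepsilon^\ell)$ in $C^\ell$. Here $Q$ is a polynomial of bounded degree whose coefficients are bounded in $C^\infty(M)$. We call $Q$ modulo $O(\varepsilon)$ the *leading polynomial*.

The short-time heat kernel expansion holds with all derivatives, and its coefficients depend smoothly on the metric (Berline et al., 1992, Chapter 2). It shows that $H_k$, $E_k$ and $\varepsilon^{-2}(H_{k-1}-H_k)$ are Gaussian. The kernel of $\bar m_p$ is Gaussian too, with the same leading polynomial as $H_k$.

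**Lemma 5.3.** *If $\mathcal K$ is Gaussian, $\mathcal K1=0$ and $J$ is large enough, then pointwise*
$$|\mathcal Ka_k|+|\mathcal KH_ka_k|\le C(F_k+\varepsilon^{20}\|\zeta_k\|).$$

*Proof.* The kernels $(\varepsilon\nabla)^iH_k$ are Gaussian. Their leading polynomials are multiples of the Hermite polynomials, which span all polynomials. Subtract a combination of them from $\mathcal K$ to remove its leading polynomial, divide by $\varepsilon$, and repeat. This yields
$$\mathcal K=\sum_{i=0}^J\gamma_i(p)\cdot(\varepsilon\nabla)^iH_k+O(\varepsilon^{20})\quad\text{in }C^1,$$
with bounded $\gamma_i$. Applying both sides to $1$ gives $\gamma_0=O(\varepsilon^{20})$. ∎

**Lemma 5.4.** *We have*
$$\max_k\|\zeta_k\|\le C\varepsilon^{-2}[b],\qquad[F]\le C\varepsilon^{-1/10}[b],\qquad[S]\le C\varepsilon^{-3/5}[b].$$

*Proof.* The first bound holds because $(I+A_k)^{-1}$ is a contraction.

Let $D=\varepsilon^2\nabla^*\nabla$, so that $H_k=e^{-D/2}$. Elliptic estimates give $\|F_k\|\le C\sum_{i=1}^J\|D^{i/2}H_ka_k\|$. We also have
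$$\|D^{1/2}H_ka_k\|\le(1-\theta)^{-1}\|A_k\zeta_k\|,\qquad\|D^{-1/2}a_k\|\le\|\zeta_k\|.$$
Splitting the spectrum of $D$ at $\log^2(1/\varepsilon)$ gives
$$\|F_k\|\le C\big(\varepsilon^{-1/20}\|A_k\zeta_k\|+\varepsilon^{10}\|\zeta_k\|\big).\tag{12}$$

Let $I_k(\zeta)=\langle A_k\zeta,\zeta\rangle$. By convexity and (10),
$$I_k(\zeta_{k+1})-I_k(\zeta_k)\ge\|A_k\zeta_k\|^2-\|b_k\|^2.$$
The divergence depends only on $\bar\alpha$, so
$$I_{k-1}(\zeta_k)-I_k(\zeta_k)=\big\langle\varepsilon\nabla\big(H_{k-1}-H_k-\theta(H_{k-1}^2-H_k^2)\big)a_k,\ \zeta_k\big\rangle.$$
By Lemma 5.3, used at the widths $\varepsilon$ and $\sqrt2\varepsilon$, this is at most $C\varepsilon^2(\|F_k\|+\varepsilon^{20}\|\zeta_k\|)\|\zeta_k\|$. Sum over $k$, using $\zeta_K=0$ and $I_0\ge0$. With (12) and the first bound we get
$$[A\zeta]^2\le C[b]^2+C\varepsilon^{-1/20}[A\zeta][b].$$
Together with (12), this proves the second bound.

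The inequality $se^{-s}\le1-e^{-s}$ gives $\|\varepsilon\nabla E_kS_k\|^2\le\|S_k\|^2-\|E_kS_k\|^2$. Integration by parts gives
$$|\langle E_kS_k,\varepsilon\nabla A_k\zeta_k\rangle|\le C\big(\|\varepsilon\nabla E_kS_k\|+\varepsilon\|S_k\|\big)\|F_k\|.$$
Squaring (11) and using Young's inequality, we obtain
$$\|S_{k+1}\|^2\le(1-\varepsilon)\|S_k\|^2+C\|F_k\|^2.$$
Hence $[S]\le C\varepsilon^{-1/2}[F]$. ∎

### 5.5. An Exact Orbit

Assume first that $X=X_\varepsilon$ is finite. All constants will be independent of $X$. Functions and vector fields on $X$ are extended to $M$ through $\sigma$. Tangent spaces at very close points are identified by $g_0$-parallel transport.

Put $\delta:=\varepsilon^{3N/2}$. Call a quantity *small* if it is $O(\varepsilon^{-C(n)}\delta)$, with an exponent depending only on $n$. Call it *negligible*, written $\mathrm{negl}$, if it is $O(\varepsilon^{10}\delta)$.

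We take $N$ so large that small quantities are $o(\varepsilon^{N+2})$. We also require that products of two small quantities, and quantities $O(\varepsilon^{9N/5})$, stay negligible after multiplication by the powers $\varepsilon^{-C(n)}$ that occur below. Polynomials in $\xi/\varepsilon$ will always carry a Gaussian weight, so their degrees affect only the constants.

**Splitting the potential.** Take $\varphi_{pq},\psi,T$ from Lemma 5.1 at step $k$, with $\ell=4N$. The tensors $\varepsilon^{-2}(\varphi_1-\nabla_1\bar c_{k+1})$ and $\varphi_j$, $j\ge2$, are bounded in $C^\infty$ and vanish on the diagonal. Since $\nabla_1\bar c_{k+1}$ gives coordinates transversal to the diagonal, each of them has the form
$$\nabla_1\bar c_{k+1}(p,q)\cdot\Lambda_j(p)+O(|pq|^2).$$
Let $\chi_k(p,q)$ be the remainder for $j=2$, cut off away from the diagonal, and set $\chi_K=\chi_{K-1}$. Then $\chi_{k+1}-\chi_k=O(\varepsilon^2|pq|^2)$.

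For a probability measure $\mu$, let $\mathfrak m_j=\int(\xi/\varepsilon)^{\otimes j}\,d(\mu-\bar m_p)$. We obtain
$$\int\varphi_{pq}\,d(\mu-\bar m_p)=\varepsilon\nabla_1\bar c_{k+1}\cdot Y+\varepsilon^2\chi_k\cdot\mathfrak m_2+O(\varepsilon^3|pq|^2|\mathfrak m|).\tag{13}$$
Here $Y=\mathfrak m_1+O(\varepsilon|\mathfrak m|)$ is linear in the moments and does not depend on $q$. Thus the main effect of replacing $\bar m_p$ by $\mu$ is a mean shift of $p$ by $\varepsilon Y$.

**The fixed point map.** Let $\mathcal B$ be the set of sequences $b$ of vector fields on $X$ with
$$[b]\le\delta,\qquad\max_k\|b_k\|_\infty\le\varepsilon^{-n-2}\delta.$$
It is compact, convex and finite dimensional. For $b\in\mathcal B$, solve (10) and (11). Using the metric $g_0$, put
$$\beta:=e^{-\varepsilon^{n+20}\nabla^*\nabla}a_0,\qquad\alpha^b:=\sigma_\#\big((1+\beta)\bar\alpha\big),\qquad\Phi_kx:=\exp_x\big(\varepsilon(\zeta_k-\zeta_0)(x)\big).$$

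Start from $e_0:=d_0^2-\bar c_0$ on $X\times X$. Given $e_k$, set
$$c_k(x,y):=\bar c_k(\Phi_kx,\Phi_ky)+e_k(x,y).$$
Let $m_x$ be given by (1) for $(c_k,\alpha^b)$, and let $\mu_x=(\Phi_k)_\#m_x$. Let $Y_k(x)$ be the vector $Y$ of (13) for $\mu=\mu_x$ and $p=\Phi_kx$. Define
$$\begin{aligned}
\Phi_k^+x&:=\exp_x\big(\varepsilon(\zeta_k-\zeta_0+Y_k)(x)\big),\\
e_{k+1}(x,y)&:=\mathbf W(c_k,\alpha^b)(x,y)-\bar c_{k+1}(\Phi_k^+x,\Phi_k^+y),\\
b_k'&:=Y_k-A_k\zeta_k.
\end{aligned}$$
The map $b\mapsto b'$ is continuous. If $b'=b$, then (10) gives $\Phi_k^+=\Phi_{k+1}$, so $c_{k+1}=\mathbf W(c_k,\alpha^b)$. Since $c_0=d_0^2$, a fixed point is an exact orbit of the WT.

**Bounds for the error.** We will control $e_k$ by a corrector $\Gamma_k$, a majorant $u_k$, and barriers $B_k^\pm$ for distant pairs. The corrector is
$$\Gamma_k(p,q):=\varepsilon^2\big(\chi_k(p,q)\cdot S_k(p)+\chi_k(q,p)\cdot S_k(q)\big).$$

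For the majorant, let
$$P_ku(p):=\int u\,d\bar m_p,\qquad Gu(p):=u(p)+\varepsilon^{-n}\int e^{-|pz|^2/4\varepsilon^2}u(z)\,\bar\alpha(dz).$$
With a constant $C_1$ to be chosen, define $u_0=0$ and, on $X$,
$$u_{k+1}:=P_ku_k+C_1\varepsilon^2R_k+\varepsilon^7\delta,\qquad R_k:=G^2(u_k+\varepsilon|S_k|+\varepsilon F_k).\tag{14}$$

By Lemma 5.4 and the heat kernel bounds, $F_k$ and $S_k$ are uniformly $O(\varepsilon^{-n/2-2}\delta)$ and have small Lipschitz constants. The function $\beta$ is small by the same bounds, and $\zeta_k$ is small by (10).

Laplace's method gives $P_k^*1=1+O(\varepsilon^2)$, so $P_k$ has norm at most $1+C\varepsilon^2$ on $L^2$. It is a contraction on $L^\infty$, and $G$ is bounded on both spaces. Evaluating their kernels at $\sigma p$ instead of $p$ changes them by a factor $1+O(\varepsilon^2)$. Gronwall's inequality and Lemma 5.4 therefore give
$$[R]\le C\varepsilon^{2/5}\delta,\qquad\|u_k\|_\infty+\|R_k\|_\infty\le C\varepsilon^{-n/2-1}\delta.\tag{15}$$

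For the barriers, choose $s_0>0$ such that $h(s):=s^2-s^{2N}$ has $h''\ge1$ on $[0,s_0]$. Continue $h$ beyond $s_0$ by its tangent line. Put $r_k=r_0e^{-\lambda k\tau}$ and
$$B_k^+:=r_k^{2-2N}\bar c_k^{\,N},\qquad B_k^-:=\bar c_k-r_k^2\,h\big(\sqrt{\bar c_k}/r_k\big).$$
Both are nonnegative, and they agree near the diagonal. Fix $r_0\ll\min(1,\bar r)$ such that $-B_0^-\le e_0\le B_0^+$. This is possible because $e_0=0$ near the diagonal and $d_0$ is bounded below away from it.

With $\omega_k:=\varepsilon^2+\bar c_k$, our inductive hypothesis on $X\times X$ is
$$-B_k^--\omega_k\,(u_k(x)+u_k(y))\ \le\ e_k-\Gamma_k\ \le\ B_k^++\omega_k\,(u_k(x)+u_k(y)).\tag{16}$$
It holds for $k=0$.

**Claim 1.** *Assume (16) at step $k$, and let $p=\Phi_kx$. Then $d_{W,2}(\mu_x,\bar m_p)$ is small. Up to errors $O(R_k(x))+\mathrm{negl}$, the moments of $\mu_x$ satisfy*
$$\mathfrak m_1=A_k\zeta_k(x),\qquad\mathfrak m_2=\varepsilon\nabla A_k\zeta_k(x),\qquad\mathfrak m_j=O(F_k(x)).$$

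*Proof of Claim 1.* By (16), $c_k(x,y)\ge|xy|^2/C-\text{small}$, so tails can be discarded. Within distance $O(\varepsilon^{9/10})$ the barriers are negligible, and
$$\varepsilon^{-2}|e_k(x,y)|\le C\big(1+|xy|^2/\varepsilon^2\big)\big(\hat u(x)+\hat u(y)\big)+\mathrm{negl},\tag{17}$$
where $\hat u:=u_k+\varepsilon|S_k|$.

The measure $m_x$ is the image under $\sigma$ of the measure proportional to
$$e^{-c_k(x,\sigma z)/2\varepsilon^2}\varrho(\sigma z)^{-\theta}(1+\beta(z))\,\bar\alpha(dz).\tag{18}$$
This measure has density $1+\text{small}$ relative to $\bar m_p$, and $\Phi_k\sigma$ moves points by a small distance. Remark 2.1 gives the first assertion.

For a Gaussian kernel $\mathcal K$, Taylor's formula gives
$$\begin{aligned}
\int\mathcal K(p,\Phi_k\sigma z)(1+\beta)\,d\bar\alpha-\mathcal K1(p)&=\int\big(\varepsilon(\zeta_k-\zeta_0)\cdot\nabla_z\mathcal K+\beta\mathcal K\big)\,d\bar\alpha+\mathrm{negl}\\
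&=\mathcal Ka_k(p)+\mathrm{negl}.
\end{aligned}$$
The last step uses $|\mathcal K(\beta-a_0)|\le C\varepsilon^{n+20}\|\mathcal K(p,\cdot)\|_{C^3}\|\zeta_0\|$.

Apply this first to $e^{-\bar c_k(p,z)/2\varepsilon^2}/\bar\varrho(p)$. This kernel differs from $H_k$ by $\varepsilon$ times a Gaussian kernel that annihilates constants. Lemma 5.3 and (17) give
$$\varrho(x)/\bar\varrho(\Phi_kx)=1+H_ka_k(x)+O\big(\varepsilon F_k+G\hat u\big)(x)+\mathrm{negl}.$$
Insert this in (18), normalize, and expand to first order. The result is
$$\mathfrak m_j=\mathcal K_j(a_k-\theta H_ka_k)(p)+O(R_k(x))+\mathrm{negl},$$
where $\mathcal K_j$ is the kernel of $\bar m_p$ multiplied by the centered monomial $(\xi/\varepsilon)^{\otimes j}-\int(\xi/\varepsilon)^{\otimes j}d\bar m_p$.

Each $\mathcal K_j$ is Gaussian and annihilates constants. Moreover $\mathcal K_1$ and $\mathcal K_2$ have the same leading polynomials as $\varepsilon\nabla H_k$ and $\varepsilon^2\nabla^2H_k$. Lemma 5.3 finishes the proof. ∎

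**Claim 2.** *If $\lambda$ and then $C_1$ are chosen large, and $\varepsilon$ is small, then (16) at step $k$ implies (16) at step $k+1$.*

*Proof of Claim 2.* Let $p=\Phi_kx$ and $q=\Phi_ky$.

*Nearby pairs: $|xy|\le\sqrt\varepsilon$.* Let $(x',y')$ be drawn from a coupling of $m_x$ and $m_y$, and put $z=\Phi_kx'$, $w=\Phi_ky'$. Outside the tails $|zw|\le2\sqrt\varepsilon$, so $B_k^+=B_k^-=:B_k$. Put
$$\Gamma'=\varepsilon^2\chi_k(z,w)\cdot S_k(z),\qquad\Theta'=\tfrac12B_k(z,w)+\omega_k(z,w)\,u_k(x').$$
Define $\Gamma'',\Theta''$ by exchanging the two points. With the values of $u_k$ held fixed, these four functions have a Lipschitz constant $\ell_0=\text{small}+O(\varepsilon^{N-1})$ in $(z,w)$. In particular $\ell_0^2$ is negligible, and (16) reads
$$|c_k(x',y')-\bar c_k(z,w)-\Gamma'-\Gamma''|\le\Theta'+\Theta''+\mathrm{negl}.$$

Replace $w$ by $Tz$ in $\Gamma',\Theta'$, and $z$ by $T^{-1}w$ in $\Gamma'',\Theta''$. This costs $C\ell_0\,d_{g_k}(w,Tz)$, which is at most the gap of Lemma 5.1(i) plus a negligible term. Write $\bar c_k$ as $\varphi_{pq}+\psi$ plus the gap.

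Now every term except the gap depends on only one of $x'$ and $y'$. The gap is nonnegative under every coupling. By Claim 1, Lemma 5.1(ii) and gluing, its integral is negligible under some coupling. Hence
$$\Big|\mathbf W(c_k,\alpha^b)(x,y)-\int(\varphi_{pq}+\Gamma')\,dm_x-\int(\psi+\Gamma'')\,dm_y\Big|\le\int\Theta'dm_x+\int\Theta''dm_y+\mathrm{negl}.\tag{19}$$

We evaluate the three kinds of terms. First, (9), (13), Lemma 5.1 and Claim 1 give
$$\begin{aligned}
\int\varphi_{pq}\,d\mu_x+\int\psi\,d\mu_y={}&\bar c_{k+1}(\Phi_k^+x,\Phi_k^+y)\\
&+\varepsilon^2\chi_k(p,q)\cdot\varepsilon\nabla A_k\zeta_k(p)+\varepsilon^2\chi_k(q,p)\cdot\varepsilon\nabla A_k\zeta_k(q)\\
&+O\big(\varepsilon^2\bar c_k^{\,N}+\varepsilon^2\omega_k(R_k(x)+R_k(y))\big)+\mathrm{negl}.
\end{aligned}$$

Second, averaging a tensor against $\bar m_p$ agrees with $E_k$ in the leading polynomial. So Lemma 5.1(iii) gives
$$\int\Gamma'dm_x=\varepsilon^2\chi_k(p,q)\cdot E_kS_k(p)+O\big(\varepsilon^3|pq|^2\,G|S_k|(x)\big)+\mathrm{negl}.$$
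By (11), the terms containing $\chi_k$ add up to $\Gamma_{k+1}(x,y)$, with an error $O(\varepsilon^2\omega_k(R_k(x)+R_k(y)))+\mathrm{negl}$.

Third, apply Lemma 5.1(iii) with $\chi=\bar c_k$. Since $\xi$ has mean $O(\varepsilon^2)$,
$$\int\bar c_k(z,Tz)^Nd\bar m_p\le(1+C\varepsilon^2)\,\bar c_k(p,q)^N\qquad\text{for all }|pq|\le\bar r.\tag{20}$$
Since $|pq|^2\le4\varepsilon$ here, we also have $\omega_k(z,Tz)\le\omega_k(p,q)\big(1+C(\varepsilon^2+|\xi|^2)\big)$. Therefore
$$\int\Theta'dm_x\le\tfrac12(1+C\varepsilon^2)B_k+\omega_k\,\big(P_ku_k+C\varepsilon^2Gu_k\big)(x)+\mathrm{negl}.$$

Substituting in (19) yields
$$|e_{k+1}-\Gamma_{k+1}|\le(1+C\varepsilon^2)B_k+\omega_{k+1}\big[(P_ku_k+C\varepsilon^2R_k)(x)+(P_ku_k+C\varepsilon^2R_k)(y)\big]+\mathrm{negl},$$
with $C$ independent of $\lambda$ and $C_1$. The first term is at most $B_{k+1}$ for large $\lambda$. The remaining terms are covered by (14), because $\omega_{k+1}\ge\varepsilon^2$.

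*Distant pairs: $|xy|\ge\sqrt\varepsilon$.* Put $U_k=\bar c_k+B_k^+$ and $V_k=\bar c_k-B_k^-$. Both are uniformly Lipschitz, and small errors are $o(\varepsilon^{N+2})$. By (16), Claim 1 and gluing, it suffices to prove
$$\mathcal T_{U_k}(\bar m_p,\bar m_q)\le U_{k+1}(p,q)-\varepsilon^{N+2}/C,\qquad\mathcal T_{V_k}(\bar m_p,\bar m_q)\ge V_{k+1}(p,q)+\varepsilon^{N+2}/C.\tag{21}$$

For the first inequality, couple by $T$ and use (9) and (20) if $|pq|\le\bar r$. Otherwise use the product coupling and (5). In both cases the cost is at most $\bar c_{k+1}+(1+C\varepsilon^2)B_k^+$, which suffices for large $\lambda$.

For the second, let $\bar d=\sqrt{\bar c_k}$ and $d=\bar d(p,q)$. Off the diagonal, the Hessian of $\bar d$ on $M\times M$ is at least $-C\bar d$. Near the diagonal this follows from the second variation formula, since $\bar d-d_{g_k}$ has Hessian $O(\bar d)$. Elsewhere it follows from smoothness.

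The means of $\bar m_p$ and $\bar m_q$ are $\varepsilon^2$ times the values of one smooth vector field, up to $O(\varepsilon^4)$. They contribute $O(\varepsilon^2d)$ to the first variation of $\bar d$. Thus every coupling $\pi$ satisfies
$$\int\bar d\,d\pi\ge(1-C\varepsilon^2)d.\tag{22}$$

Suppose $d\ge s_0r_k/2$. Jensen's inequality gives $\int V_k\,d\pi\ge r_k^2h\big((1-C\varepsilon^2)d/r_k\big)$. For $s\ge s_0/4$ we have $h'\le C$ and $2h-sh'\ge s/C$. Hence this lower bound exceeds $V_{k+1}(p,q)$ by at least $(\lambda/C-C)\varepsilon^2r_kd$.

Suppose instead $d\le s_0r_k/2$, and put $\varsigma=N(2N-1)(2d/r_k)^{2N-2}\le1/2$. Outside the tails $\bar d\le2d$, and
$$V_k=(1-\varsigma)\bar c_k+\big(\varsigma\bar d^{\,2}-r_k^{2-2N}\bar d^{\,2N}\big).$$
The bracket is a convex increasing function of $\bar d\in[0,2d]$. Apply (9) to the first term, and apply Jensen's inequality and (22) to the bracket. Since $\varsigma d^2\le CB_k^+(p,q)$, we get
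$$\int V_k\,d\pi\ge\bar c_{k+1}-(1+C\varepsilon^2)B_k^+.$$
In this range $B_{k+1}^-=B_{k+1}^+$. So (21) holds in both cases for large $\lambda$. ∎

We can now complete the proof that (a) implies (b). By the two claims, $|b_k'|\le CR_k+\mathrm{negl}$ for every $k$. By (15), the map $b\mapsto b'$ sends $\mathcal B$ into itself for small $\varepsilon$. Brouwer's theorem gives a fixed point $b$.

Set $\alpha_\varepsilon=\alpha^b$. This is an $\varepsilon^2$-perturbation of $\alpha$, and $c_k=d_k^2$. By (16),
$$\bar c_k-B_k^--\text{small}\ \le\ d_k^2\ \le\ \bar c_k+B_k^++\text{small}.$$
We have $B_k^\pm\le C\bar c_k^{\,N}$ and $\bar c_k-B_k^-\ge\bar c_k/C$. Also $\bar c_k=d_{g(t)}^2+O(\varepsilon^2d_{g(t)}^2+d_{g(t)}^4)$. This proves (4).

It remains to treat $X_\varepsilon=M$. Fix $\varepsilon$ and apply the finite case to subsets whose mesh tends to zero. Along a subsequence the functions $\beta$ converge weak-$*$ in $L^\infty$, so the measures converge weakly to an $\varepsilon^2$-perturbation of $\alpha$ on $M$.

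For each of these measures, Definition 2 defines $d_k$ on all of $M\times M$. By induction on $k$ and the continuity of $\mathcal T$, these iterates converge uniformly to those of the limit measure. Hence (4) passes to the limit. ∎

**Remark 5.5 (Uniform weights).** Fix a small $\varepsilon$ and draw an i.i.d. sample from the measure $\alpha_\varepsilon$ just constructed on $M$. By the same continuity, the sample with its empirical measure satisfies (4), with a larger constant, with probability tending to one as its size grows.

## 6. Conclusions

For the Gaussian $\ell^2$-WT on closed manifolds, with measures within relative error $O(\varepsilon^2)$ of a smooth one, we characterized the smooth paths that the iteration can follow in the sense of (4). They are the Ricci flows in the gauge (2), which for $\theta=1/2$ is Perelman's gradient flow. Every smooth Ricci flow on a closed manifold occurs, but only a meagre set of limiting measures can produce one.

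Our measures come from a fixed point theorem and depend on the whole flow. The result therefore describes the dynamics of the transform and does not give an algorithm for computing Ricci flow. It does not cover the $\ell^1$ transform, for which the gap in Lemma 5.1(i) degenerates. Nor does it cover local truncations, for which the analogue of $A_k$ is not nonnegative. We leave these cases open, together with the behavior of the iteration past a singular time.
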